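# Bimodal Jacobians Come from Mixtures: A Sharp Inverse Theorem for the Information Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Oymak, Fabian, Li and Soltanolkotabi split the Jacobian spectrum of a neural network into an information space and a nuisance space. They showed that mixtures of tight clusters produce a wide gap between the two. We ask which datasets can produce such a gap.

Let $s_1\ge s_2\ge\cdots$ be the normalized singular values at random initialization of a wide softplus or ReLU network with biases. We prove that if $s_{r+1}\le c\,s_r^2$, then the information space is within $O(s_{r+1}/s_r^2)$ of the span of the indicators of exactly $r$ disjoint clusters. Each cluster has standard deviation $O(s_{r+1}/s_r)$ in every direction. The inputs are arbitrary, and no constant depends on their number, their dimension or $r$. The quadratic threshold is sharp: the hypercube has $s_{r+1}\le 9s_r^2$, and its information space is far from every cluster space. We also treat smaller gaps, general activations and finite width. The main tool is a dimension-free stability theorem for subspaces that are nearly closed under entrywise multiplication.

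## 1 Introduction

### 1.1 Motivation and contributions

The theory of [1] bounds the test error of gradient descent through the leading singular vectors of the Jacobian. Its guarantees allow any spectral cutoff. The picture behind them, here and in [2], is a *bimodal* spectrum, in which a few large singular values stand well above the rest. The one family of datasets for which [1] establishes this picture is a Gaussian mixture with small noise.

It is natural to ask whether the mixture is one example among many. Could a manifold, or data with several independent attributes, split the spectrum equally well? We show that past an explicit threshold nothing else can.

- **A quadratic gap forces a mixture.** If $s_{r+1}\ll s_r^2$, then all but a small fraction of the inputs form $r$ clusters of small covariance. The information space is approximately the space of vectors that are constant on these clusters.
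- **The threshold is sharp.** Data without cluster structure can have $s_{r+1}\le 9s_r^2$ with $s_r$ arbitrarily small.
- **Alignment means purity.** Past the threshold, the bias term of [1] is small exactly when the labels are nearly constant on the clusters.
- **Every gap constrains the data.** For every $r$, the ratio $s_{r+1}/s_r$ bounds the error of a quantization with $r$ centers.

### 1.2 Model and notation

We use the network $x\mapsto V\phi(Wx)$ of [1], with $k$ hidden units and $K$ outputs. The matrix $W_0$ has i.i.d. standard Gaussian entries, and $V$ has i.i.d. entries $\pm\nu/\sqrt{kK}$ with equal probability. The Jacobian with respect to $W$ is $\mathcal J(W)\in\mathbb R^{Kn\times kd}$.

The inputs $x_1,\dots,x_n$ are the rows of $X$. They are unit vectors **whose last coordinate equals $1/\sqrt2$**, which gives each neuron a bias. Write $G=XX^T$, and let $\odot$ denote the entrywise product. The multiclass neural tangent kernel [1, 3] is $I_K\otimes H$, where
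$$H=G\odot\mathbb E_{w\sim N(0,I)}\big[\phi'(Xw)\phi'(Xw)^T\big]=\sum_{\ell\ge1}a_\ell\,G^{\odot\ell}.$$
Here $a_{\ell+1}$ is the square of the $\ell$th normalized Hermite coefficient of $\phi'$. We put $h(t)=\sum_\ell a_\ell t^\ell$ and $\Lambda^2=\sum_\ell \ell^2a_\ell$. For softplus,
$$\Lambda^2=\mathbb E\big[\phi'^2+3\phi''^2+\phi'''^2\big]\le1.$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For $f,g\in\mathbb R^n$, the vector $fg$ is their entrywise product, $\langle f,g\rangle_n=\frac1n\sum_if_ig_i$, and $\|f\|_n^2=\langle f,f\rangle_n$. The weight of $C\subseteq[n]$ is $w(C)=|C|/n$. For a family $\mathcal C$ of disjoint sets, $P_{\mathcal C}$ is the orthogonal projection onto the span of their indicators.

## 2 Components of an inverse theory

### 2.1 Prelude: a Jacobian of exactly low rank

Suppose that $H$ has rank $r$, and that its range contains the ranges of $H\odot H$ and $X$. The product of two vectors in the range of $H$ lies in the range of $H\odot H$. So the range of $H$ is closed under products, and is therefore spanned by the indicators of $r$ disjoint sets. The columns of $X$ are constant on these sets, so the data consist of $r$ repeated points.

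Our results are a stable form of this argument. It needs a quantitative version of the range condition, and a way to recover sets from a space that is only nearly closed under products.

### 2.2 Information spaces and multiplicative kernels

**Definition 2.1 (Information and nuisance spaces).** Let $ns_1^2\ge\dots\ge ns_n^2$ be the eigenvalues of $H$, and put $s_{n+1}=0$. Fix $r$ with $s_r>0$. The information space $\mathcal I$ is the span of the top $r$ eigenvectors. We write $P$ for the projection onto $\mathcal I$, and $Q=I-P$.

The multiclass spaces of [1] are the ranges of $I_K\otimes P$ and $I_K\otimes Q$.

**Definition 2.2 (Multiplicative kernel).** A positive semidefinite matrix $H$ is *$\beta$-multiplicative* if
$$H\odot H\preceq\beta^2H\qquad\text{and}\qquad G\preceq4H.$$

Call $\phi$ a *smoothed ReLU* if $\phi'(z)=\mathbb P(\tau\gamma\le z)$, where $\gamma\sim N(0,1)$ and $\tau\ge0$ is an independent random scale. ReLU is the case $\tau=0$. Softplus, the running example of [1], is included because the logistic law is a Gaussian scale mixture [4].

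**Lemma 2.3.** The following hold for every dataset.

(a) For a smoothed ReLU, $H$ is $\beta$-multiplicative with $\beta=62\,m^{-3/2}$, where $m=\big(\mathbb E(1+\tau^2)^{-1/2}\big)^2$.

(b) The tangent kernel of a ReLU network with $L$ hidden layers, multiplied by $2^L$, is $\beta$-multiplicative with $\beta$ depending only on $L$.

The bias coordinate cannot simply be dropped. Without it, the ReLU kernel of a regular hexagon is singular although the six points are distinct [5].

## 3 Main results

### 3.1 Results for a quadratic gap

**Theorem 3.1 (Inverse theorem).** Let $H$ be $\beta$-multiplicative, and suppose that
$$\delta:=\frac{\beta\,s_{r+1}}{s_r^2}\le\frac1{128}.$$
Then there is a family $\mathcal C=\{C_1,\dots,C_r\}$ of disjoint nonempty sets with the following properties.

1. $\|P-P_{\mathcal C}\|\le50\delta$.
2. At most $(50\delta+3s_{r+1})^2n$ samples lie in no cluster.
3. Let $\mu_j$ be the mean of the inputs in $C_j$, and let $\varsigma=7\delta s_r=7\beta s_{r+1}/s_r$. For every $j$,
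$$\frac1{|C_j|}\sum_{i\in C_j}(x_i-\mu_j)(x_i-\mu_j)^T\preceq\varsigma^2I.$$
4. Suppose also that $H$ is a one-hidden-layer kernel with $20\Lambda\delta\le1$ and $\Lambda<\infty$, which is automatic for softplus. Then for $j\ne l$,
$$|\mu_j-\mu_l|\ge\frac{s_r}{2\Lambda}\sqrt{\frac1{w(C_j)}+\frac1{w(C_l)}}.$$

We point out three features.

- **No loss in the rank.** The theorem applies to any number of clusters, with arbitrarily unequal sizes. Part 3 controls even the smallest cluster.
- **The mixture is separated.** Parts 3 and 4 give a separation of order $\varsigma/(\delta\sqrt w)$, where $w$ is the smaller of the two weights. Separation of order $\varsigma/\sqrt w$ is the kind of hypothesis used for spectral learning of mixtures [6]. Here it is a conclusion.
- **Unclustered data cannot have a quadratic gap.** For every $r$ at which no such clusters exist, $s_{r+1}>s_r^2/(128\beta)$.

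The theorem also identifies the bias term in the generalization bound of [1]. Let $y\in\mathbb R^{Kn}$ concatenate the one-hot labels class by class, and let $\mathrm{bias}=|(I_K\otimes Q)y|/\sqrt n$.

**Corollary 3.2 (Alignment means purity).** In Theorem 3.1, give each cluster its most frequent label. Let $e$ be the fraction of samples that lie in no cluster or disagree with the label of their cluster. Then
$$\sqrt e-50\delta\le\mathrm{bias}\le\sqrt{2e}+50\delta.$$

The clusters do not depend on the labels, so this holds for all labelings at once. For the other nonlinear activations allowed in [1], the theorem survives with a different modulus.

**Proposition 3.3 (General activations).** Let $\phi$ be non-affine with bounded derivative. There is a function $\omega_\phi$, depending only on $\phi$, with $\omega_\phi(s)\to0$ as $s\to0$, such that parts 1–3 of Theorem 3.1 hold with $\delta=\omega_\phi(s_{r+1})/s_r^2$. The constant $3$ in part 2 and the constant $7$ in $\varsigma=7\delta s_r$ are replaced by constants depending only on $\phi$.

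### 3.2 Guarantees for an arbitrary gap

When the gap is less than quadratic, the information space need not be a cluster space. The gap still forces vectors of small kernel norm to be nearly constant on $r$ clusters.

For $z$ in the range of $H$, put $\|z\|_H^2=z^TH^\dagger z$. Let $\pi_i=P_{ii}/r$ be the normalized leverage scores of the information space, which sum to one.

**Theorem 3.4.** Let $H$ be $\beta$-multiplicative and let $s_r>0$. There is a random map $c:[n]\to[n]$, taking at most $r$ values, such that every $z$ in the range of $H$ satisfies
$$\mathbb E\sum_i\pi_i\,(z_i-z_{c(i)})^2\le2\beta^2\Big(\frac{s_{r+1}}{s_r}\Big)^2\|z\|_H^2.\tag{3.1}$$
Moreover, some matrix $M$ with at most $r$ distinct rows satisfies
$$\frac{\|X-M\|}{\sqrt n}\le12\beta r\,\frac{s_{r+1}}{s_r}.\tag{3.2}$$

Appendix A shows that (3.1) is tight up to a constant. We do not know whether the factor $r$ in (3.2) is needed.

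### 3.3 Results for finite width

The gap may be observed on the multiclass Jacobian itself.

**Corollary 3.5.** Let $\phi$ be a smoothed ReLU, let $a,p\in(0,1)$, and suppose that
$$k\ge8\,(1+K/a^2)\log(2nK/p).$$
With probability at least $1-p$, the following holds for every $b>0$ such that $\hat\delta:=6\beta a/b^2\le1/128$.

Suppose that $\frac{\sqrt K}{\nu\sqrt n}\mathcal J(W_0)$ has $\hat r\ge1$ singular values in $[b,\infty)$ and none in $(a,b)$. Then $\hat r=Kr$ for an integer $r$, and Theorem 3.1 applies with $\delta\le\hat\delta$. The projection $\hat P$ onto the top $\hat r$ left singular vectors satisfies
$$\|\hat P-I_K\otimes P_{\mathcal C}\|\le51\hat\delta.$$

### 3.4 Case studies: mixtures and the hypercube

Small covariance is the right conclusion in Theorem 3.1, because it is also what produces a gap.

**Proposition 3.6.** Let $\Lambda<\infty$. Suppose $M$ has $r$ distinct rows $\mu_1,\dots,\mu_r$ in the unit ball, each occurring at least $wn$ times, and $\|X-M\|\le\varsigma\sqrt n$. Let $\lambda_M$ be the least eigenvalue of $[h(\mu_j^T\mu_l)]_{j,l}$. Then
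$$s_{r+1}\le\Lambda\varsigma\qquad\text{and}\qquad s_r\ge\sqrt{w\lambda_M}-\Lambda\varsigma.$$

The clusters need not have small radius. Split $[n]$ into $r$ equal groups, let $j(i)$ be the group of $i$, and take $x_i=(\frac12e_{j(i)},\frac12e_i,\frac1{\sqrt2})$. For a smoothed ReLU, $H$ is a block-constant matrix plus $(h(1)-h(\frac34))I$. Since $a_1=\frac14$ and $h(1)\le\frac12$, we get $s_r^2\ge1/(16r)$ and $s_{r+1}^2\le1/(2n)$. Thus $\delta\le12\beta r/\sqrt n$. Yet all pairwise distances are at least $1/\sqrt2$, and for $n\ge2r$ the nuisance space carries a constant fraction of the trace.

The second example shows that the threshold in Theorem 3.1 can be improved only by a constant factor.

**Theorem 3.7 (Sharpness).** Let $\phi$ be a smoothed ReLU, $q\ge10$ and $r=q+1$. Take as inputs the $2^q$ points $(\epsilon/\sqrt{2q},\,1/\sqrt2)$ with $\epsilon\in\{\pm1\}^q$. Then
$$s_{r+1}\le9s_r^2\qquad\text{and}\qquad s_{r+1}/s_r\le3/\sqrt q.$$
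However, every family $\mathcal C$ of $N$ disjoint sets satisfies
$$\|P-P_{\mathcal C}\|^2\ge1-\frac{1+2\log(N+1)}{r}.$$

So even $e^{o(r)}$ clusters leave the distance near its largest possible value, which is one.

All of these results concern random initialization, and we make no claim about trained Jacobians. We have not optimized the numerical constants.

### 3.5 Prior art

**From structure to spectrum.** Clustered inputs give a bimodal Jacobian [1, 2], and inputs of low effective rank give a kernel of low effective rank [7]. The spectra of kernel matrices of mixtures are studied in [8, 9], and those of neural kernels on the hypercube in [10]. These works assume the structure that we deduce.

**From spectrum to structure.** The converses we know for tangent kernels concern the last eigenvalue. For ReLU, a small $s_n$ forces two inputs to be nearly collinear [11], with the sharp dependence obtained by Song [5]. The exact argument of Section 2.1 is a relative of Kronecker's theorem and of the flat extension theorem [12]. Diakonikolas and Kane [13] give small covers for the near-zero sets of large spaces of polynomials.

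The closest analogue of part 1 of Theorem 3.1 is for graph Laplacians. There, the structure theorem of [14] and the higher-order Cheeger inequality [15] turn a gap into approximate indicator eigenvectors, with polynomial losses in $r$. That argument uses cuts of small conductance, which the clusters of Section 3.4 do not provide.

**Approximate algebras.** Orthogonally decomposable symmetric three-tensors are characterized by an associativity condition [16]. Maximizing a cubic form and then deflating is a standard way to decompose a tensor that is *assumed* close to a decomposable one [17, 18]. We borrow this procedure without that assumption. Kitaev [19] proves a dimension-free stability theorem for approximate $C^*$-algebras. For functions, his errors are measured in the supremum norm, whereas a spectral gap controls them only in mean square.

**Other ingredients.** It is classical that subconvolutive coefficients make a kernel space an algebra; see [20]. The coupling used for Theorem 3.4 comes from the theory of determinantal processes [21, 22].

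## 4 Technical approach and general theory

The proof of Theorem 3.1 passes through a statement that does not mention kernels.

**Definition 4.1 (Defect).** The defect of a subspace $U\subseteq\mathbb R^n$ is the least $\delta\ge0$ such that
$$\|(I-P_U)(fg)\|_n\le\delta\|f\|_n\|g\|_n\qquad\text{for all }f,g\in U.$$
Here $P_U$ is the orthogonal projection onto $U$.

A unit vector of $\mathcal I$ has kernel norm at most $1/s_r$. A product of two such vectors therefore has kernel norm at most $\beta/s_r^2$, and nuisance component at most $\beta s_{r+1}/s_r^2$. This is where the square comes from.

**Theorem 4.2 (Meta theorem).** Let $\mathcal I\subseteq\mathbb R^n$ be any $r$-dimensional subspace with defect at most $\delta\le1/128$. Let $P$ project onto it, and let $Q=I-P$. There is a family $\mathcal C$ of $r$ disjoint nonempty sets such that:

(a) $\|P-P_{\mathcal C}\|\le50\delta$;

(b) for every $z\in\mathbb R^n$, the variance of $z$ on each set of $\mathcal C$ is at most $10\,\|Q\operatorname{diag}(z)P\|^2$.

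We extract one approximate indicator at a time and pass to its orthogonal complement. The danger is that errors accumulate over the $r$ steps. We show that removing a cluster of weight $w$ raises the squared defect by only $O(\delta^4w)$. The weights sum to at most one, so the total increase does not depend on $r$.

## 5 Proofs

### 5.1 Proofs for the general theory (proof of Theorem 4.2)

In this subsection, unit vectors are taken with respect to $\|\cdot\|_n$. We use the standard identity $\|P_1-P_2\|=\|(I-P_2)P_1\|$ for orthogonal projections of equal rank.

**Lemma 5.1 (One step).** Let $U\ne\{0\}$ have defect $\rho<1$. Let $u$ maximize $\langle u^2,u\rangle_n$ over unit vectors of $U$, and let $\lambda$ be the maximum. Put $U'=U\cap u^\perp$. Then $\lambda>0$ and
$$\|u^2-\lambda u\|_n\le\rho,\qquad\langle u,\mathbf 1\rangle_n\ge\frac{1-\rho}{\lambda}.\tag{5.1}$$
Furthermore, let $\rho'^2=\rho^2+16\rho^4/\lambda^2$. Then $U'$ has defect at most $\rho'$, and $\|uv\|_n\le\rho'\|v\|_n$ for all $v\in U'$.

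*Proof.* Write $Q_U=I-P_U$. First-order optimality gives $P_U(u^2)=\lambda u$, which proves the first bound in (5.1). The objective is odd, so $\lambda\ge0$. Since $\|u^2\|_n\ge\|u\|_n^2=1$, we have $\lambda^2\ge1-\rho^2>0$. Pairing $u^2-\lambda u$ with $\mathbf 1$ gives $|1-\lambda\langle u,\mathbf 1\rangle_n|\le\rho$, which proves the second bound.

The map $Av=P_U(uv)$ is self-adjoint on $U$ and satisfies $Au=\lambda u$, so it preserves $U'$. Let $v\in U'$ be a unit eigenvector with eigenvalue $\mu$. Along $u\cos t+v\sin t$, the objective equals $\lambda+3t^2(\mu-\lambda/2)+O(t^3)$. Hence $\mu\le\lambda/2$.

Now split both sides of $\langle uv,uv\rangle_n=\langle u^2,v^2\rangle_n$ along $U$ and $U^\perp$:
$$\mu^2+\|Q_U(uv)\|_n^2=\lambda\mu+\langle Q_U(u^2),Q_U(v^2)\rangle_n.$$
Thus $|\mu|(\lambda-\mu)\le2\rho^2$, and so $|\mu|\le4\rho^2/\lambda$. The restriction of $A$ to $U'$ therefore has norm at most $4\rho^2/\lambda$. The last two claims follow from the identities
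$$\|(I-P_{U'})(fg)\|_n^2=\|Q_U(fg)\|_n^2+\langle Af,g\rangle_n^2,\qquad\|uv\|_n^2=\|Q_U(uv)\|_n^2+\|Av\|_n^2,$$
valid for all $f,g,v\in U'$. ∎

**Step I: An orthonormal basis of approximate indicators.** Start from $U_1=\mathcal I$ and apply Lemma 5.1 repeatedly. This produces $u_j,\lambda_j,\rho_j,\rho_j'$ and $U_{j+1}=U_j\cap u_j^\perp$.

Suppose that $\rho_l^2\le2\delta^2$ for all $l\le j$, as holds for $j=1$. The $u_l$ are orthonormal, so (5.1) and Bessel's inequality give
$$\sum_{l\le j}\lambda_l^{-2}\le(1-\sqrt2\delta)^{-2}\sum_{l\le j}\langle u_l,\mathbf 1\rangle_n^2\le2.$$
Consequently,
$$\rho_j'^2\le\delta^2+\sum_{l\le j}\frac{16\rho_l^4}{\lambda_l^2}\le\delta^2+128\delta^4\le2\delta^2,$$
which continues the induction. We obtain an orthonormal basis $u_1,\dots,u_r$ of $\mathcal I$ with
$$\sum_j\lambda_j^{-2}\le2,\qquad\|u_j^2-\lambda_ju_j\|_n^2\le2\delta^2,\qquad\|u_ju_l\|_n^2\le2\delta^2\quad(j\ne l).\tag{5.2}$$

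**Step II: Rounding to disjoint sets.** Let $S_j=\{i:u_j(i)>\lambda_j/2\}$. Entrywise,
$$|u_j-\lambda_j\mathbf 1_{S_j}|\le\frac2{\lambda_j}\,|u_j^2-\lambda_ju_j|.$$
Also $u_ju_l>\lambda_j\lambda_l/4$ on $S_j\cap S_l$. So (5.2) gives
$$\sum_j\|u_j-\lambda_j\mathbf 1_{S_j}\|_n^2\le16\delta^2,\qquad w(S_j\cap S_l)\le\frac{32\delta^2}{\lambda_j^2\lambda_l^2}\quad(j\ne l).\tag{5.3}$$

Let $B_j$ consist of the points of $S_j$ that lie in no other $S_l$. Fix $c\in\mathbb R^r$ with $|c|=1$. At a point lying in $N\ge2$ of the sets, apply Cauchy–Schwarz and $N\le2(N-1)$. This yields
$$\Big\|\sum_jc_j\lambda_j\mathbf 1_{S_j\setminus B_j}\Big\|_n^2\le2\sum_jc_j^2\lambda_j^2\sum_{l\ne j}w(S_j\cap S_l)\le128\delta^2.$$
Together with (5.3),
$$\Big\|\sum_jc_j(u_j-\lambda_j\mathbf 1_{B_j})\Big\|_n\le(4+\sqrt{128})\,\delta\le16\delta=:\theta\le\tfrac18.$$
Every unit vector of $\mathcal I$ is thus within $\theta<1$ of the span of the $\mathbf 1_{B_j}$. That span must have dimension $r$. Hence all $B_j$ are nonempty, and $\|P-P_{\mathcal B}\|\le\theta$ for $\mathcal B=\{B_j\}$.

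**Step III: Trimming the sets.** Fix $j$. Let $E=\operatorname{diag}(\mathbf 1_{B_j})$, and consider $T=PEP$ on $\mathcal I$.

The operator $EP$ is within $\theta$ of the rank-one operator $EP_{\mathcal B}$. So all eigenvalues of $T$ except the largest are at most $\theta^2$. Applying $PE$ to $\mathbf 1_{B_j}$ shows that the largest eigenvalue $t$ is at least $1-\theta^2$.

Let $v$ be a unit top eigenvector, with sign chosen so that its mean $\bar v$ on $B_j$ is nonnegative. Then
$$\|E(v-\bar v\mathbf 1)\|_n=\|E(P-P_{\mathcal B})v\|_n\le\theta,\qquad\bar v^2w(B_j)\ge t-\theta^2\ge\tfrac{31}{32}.$$
Define $C_j=\{i\in B_j:v_i\ge\bar v/2\}$. Chebyshev's inequality gives
$$\frac{w(B_j\setminus C_j)}{w(B_j)}\le\frac{128}{31}\theta^2\le\frac2{31},\qquad\text{and hence}\qquad\bar v^2w(C_j)\ge\frac{29}{32}.\tag{5.4}$$
The matrix $P_{\mathcal B}-P_{\mathcal C}$ is block diagonal, and its $j$th block has norm $\sqrt{w(B_j\setminus C_j)/w(B_j)}\le2.1\,\theta$. Therefore $\|P-P_{\mathcal C}\|\le3.1\,\theta\le50\delta$, which proves (a).

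**Step IV: Variance within a set.** Keep $j,E,T,t,v$ as above. Put $D=\operatorname{diag}(z)$, $Z=PDP$ and $\varepsilon=\|QDP\|$. Since $D$ and $E$ commute,
$$ZT-TZ=PEQDP-PDQEP.$$
Also $\|QEP\|=\|Q(E-\frac12I)P\|\le\frac12$, so $\|ZT-TZ\|\le\varepsilon$.

Let $\zeta=\langle Zv,v\rangle_n$. The vector $Zv-\zeta v$ is orthogonal to $v$, and
$$(tI-T)(Zv-\zeta v)=(ZT-TZ)v.$$
The eigenvalue gap of $T$ gives $\|Zv-\zeta v\|_n\le\frac{32}{31}\varepsilon$. Hence
$$\|(z-\zeta\mathbf 1)v\|_n^2=\|Zv-\zeta v\|_n^2+\|QDv\|_n^2\le2.1\,\varepsilon^2.$$
Since $v\ge\bar v/2$ on $C_j$, (5.4) yields
$$\frac1{|C_j|}\sum_{i\in C_j}(z_i-\zeta)^2\le\frac{4\cdot2.1\,\varepsilon^2}{\bar v^2w(C_j)}\le10\,\varepsilon^2.$$
This proves (b). ∎

### 5.2 Key lemmas for neural networks

We use two consequences of Schur's product theorem. The product $\odot$ is monotone in each positive semidefinite argument, and $\|A\odot B\|\le\|A\|\max_iB_{ii}$ for $A,B\succeq0$. The bias coordinate gives
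$$\mathbf 1\mathbf 1^T\preceq2G,\qquad\text{and hence}\qquad G^{\odot\ell}\preceq2G^{\odot(\ell+1)}.\tag{5.5}$$

**Proof of Lemma 2.3.** (a) Let $\tau'$ be an independent copy of $\tau$. Put $\xi=((1+\tau^2)(1+\tau'^2))^{-1/2}$ and $m_\ell=\mathbb E\xi^\ell$. Then $m_1=m\le1$, and $m_im_j\le m_{i+j}$ by Hölder's inequality.

Let $\Gamma=\mathbb E[\phi'(Xw)\phi'(Xw)^T]$. The Gaussian orthant formula gives $\Gamma_{il}=\frac14+\frac1{2\pi}\mathbb E\arcsin(\xi G_{il})$. That is,
$$\Gamma=\tfrac14\mathbf 1\mathbf 1^T+\frac1{2\pi}\sum_{j\ge0}\frac{\binom{2j}j4^{-j}}{2j+1}\,m_{2j+1}\,G^{\odot(2j+1)}.$$
In particular $H=G\odot\Gamma\succeq G/4$, $a_1=\frac14$ and $h(1)\le\frac12$.

We compare $H$ with
$$R=\sum_{\ell\ge0}b_\ell G^{\odot\ell},\qquad b_\ell=(\ell+1)^{-3/2}m_\ell.$$
If $i+j=\ell$, then one of $i+1$ and $j+1$ is at least $(\ell+1)/2$. Therefore
$$\sum_{i+j=\ell}b_ib_j\le2^{5/2}\Big(\sum_{i\ge1}i^{-3/2}\Big)b_\ell\le15\,b_\ell,$$
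so $R\odot R\preceq15R$. We also have $b_\ell\le2^{3/2}b_{\ell+1}/m$.

Since $\frac1{2\sqrt{j+1}}\le\binom{2j}j4^{-j}\le\frac1{\sqrt{j+1}}$, the coefficient of each odd power $\ell$ in $\Gamma$ lies between $b_\ell/9$ and $b_\ell/2$. It follows that
$$H\preceq\tfrac12\,G\odot R\preceq\frac{\sqrt2}m\,R.$$
In the other direction, use (5.5) to move each even term of $R$ to the next odd power:
$$R\preceq\frac7m\sum_{\ell\text{ odd}}b_\ell G^{\odot\ell}\preceq\frac{63}m\,\Gamma\preceq\frac{126}m\,H.$$
Combining the three comparisons gives $H\odot H\preceq3780\,m^{-3}H$, and $3780\le62^2$.

(b) Let $\kappa_0(t)=1-\arccos(t)/\pi$ and $\kappa_1(t)=t\kappa_0(t)+\sqrt{1-t^2}/\pi$. The deep kernel is $N_L$ applied entrywise to $G$, where
$$N_0(t)=t,\qquad N_L=N_{L-1}\cdot\big(\kappa_0\circ\kappa_1^{\circ(L-1)}\big)+\kappa_1^{\circ L}.$$
Write $H_L=2^LN_L(G)$, and let $H,R$ be the matrices from (a) for $\tau=0$.

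All the series in the recursion have nonnegative coefficients, and each factor involving $\kappa_0$ has constant term at least $\frac12$. So $H_L\succeq H$. Chen and Xu [23] prove that the $\ell$th Taylor coefficient of $N_L$ is $O(\ell^{-3/2})$ for fixed $L$. Thus $H_L\preceq C_LR\preceq126\,C_LH$, with $C_L$ depending only on $L$. The claim now follows from (a). ∎

**Lemma 5.2 (Products).** Suppose $\|Q(H\odot H)Q\|\le n\omega^2$. Then $\mathcal I$ has defect at most $\omega/s_r^2$, and every $z$ in the range of $H$ satisfies
$$\|Q\operatorname{diag}(z)P\|\le\frac\omega{s_r}\|z\|_H.$$
If $H$ is $\beta$-multiplicative, one may take $\omega=\beta s_{r+1}$.

*Proof.* The norm $\|z\|_H$ is the least $a\ge0$ with $zz^T\preceq a^2H$. For $f\in\mathcal I$ we have $\|f\|_H\le\|f\|_n/s_r$. Hence
$$(zf)(zf)^T=zz^T\odot ff^T\preceq\frac{\|z\|_H^2\|f\|_n^2}{s_r^2}\,H\odot H.$$
Multiplying by $Q$ on both sides gives $\|Q(zf)\|_n\le\omega\|z\|_H\|f\|_n/s_r$. Taking $z\in\mathcal I$ bounds the defect. The last claim follows from $\|QHQ\|=ns_{r+1}^2$. ∎

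Define $\Psi(x)=(\sqrt{a_\ell}\,x^{\otimes\ell})_{\ell\ge1}$ on the unit ball, and apply it to matrices row by row. Then $\Psi(X)\Psi(X)^T=H$.

**Lemma 5.3 (Feature map).** If $Y,Y'$ have the same size and have rows in the unit ball, then $\|\Psi(Y)-\Psi(Y')\|\le\Lambda\|Y-Y'\|$.

*Proof.* Telescope $y^{\otimes\ell}-y'^{\otimes\ell}$ into $\ell$ terms, each containing one factor $y-y'$. Across the rows, each term has Gram matrix $(Y-Y')(Y-Y')^T\odot B$, where $B\succeq0$ and $B_{ii}\le1$. The degree-$\ell$ block thus has norm at most $\ell\sqrt{a_\ell}\,\|Y-Y'\|$. Sum the squares over $\ell$. ∎

### 5.3 Proofs for a quadratic gap

**Proof of Theorem 3.1.** By Lemma 5.2, $\mathcal I$ has defect at most $\delta$. Take the sets given by Theorem 4.2. Part 1 is its conclusion (a).

For part 2, (5.5) gives $\mathbf 1\mathbf 1^T\preceq8H$, so $\|Q\mathbf 1\|_n\le\sqrt8\,s_{r+1}$. The uncovered samples have weight
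$$\|(I-P_{\mathcal C})\mathbf 1\|_n^2\le(50\delta+3s_{r+1})^2.$$

For part 3, let $z=Xu$ with $|u|=1$. Then $zz^T\preceq G\preceq4H$, so $\|z\|_H\le2$. By Lemma 5.2 and conclusion (b), the variance of $z$ on each cluster is at most $40\delta^2s_r^2\le\varsigma^2$.

For part 4, put
$$f=\frac{\mathbf 1_{C_j}}{|C_j|}-\frac{\mathbf 1_{C_l}}{|C_l|},\qquad\Delta^2=n|f|^2=\frac1{w(C_j)}+\frac1{w(C_l)}\ge4.$$
Part 1 gives $|Pf|\ge0.9|f|$, so $|\Psi(X)^Tf|\ge0.9\,s_r\Delta$. By part 3 and Lemma 5.3, the average of $\Psi$ over $C_j$ is within $\Lambda\varsigma$ of $\Psi(\mu_j)$, and likewise for $C_l$. Lemma 5.3 for a single row then gives
$$0.9\,s_r\Delta\le\Lambda|\mu_j-\mu_l|+2\Lambda\varsigma.$$
Finally, $2\Lambda\varsigma\le7\Lambda\delta s_r\Delta\le0.35\,s_r\Delta$. ∎

**Proof of Corollary 3.2.** Let $Y$ be the $n\times K$ label matrix, so that $\mathrm{bias}=\|QY\|_F/\sqrt n$. By part 1, this is within $50\delta$ of $\|(I-P_{\mathcal C})Y\|_F/\sqrt n$.

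An uncovered sample contributes $1$ to $\|(I-P_{\mathcal C})Y\|_F^2$. A cluster with label frequencies $p_1,\dots,p_K$ contributes $1-\sum_\ell p_\ell^2$ per sample, which lies between $1-\max_\ell p_\ell$ and $2(1-\max_\ell p_\ell)$. The total therefore lies between $en$ and $2en$. ∎

**Proof of Proposition 3.3.** A bounded nonconstant function is not a polynomial, so infinitely many $a_\ell$ are positive. The matrix $\tilde G=2G-\mathbf 1\mathbf 1^T$ is positive semidefinite with unit diagonal. Expanding $h((1+t)/2)$ and its square gives
$$H=\sum_{\ell\ge0}\tilde a_\ell\tilde G^{\odot\ell},\qquad H\odot H=\sum_{\ell\ge0}\tilde b_\ell\tilde G^{\odot\ell},$$
where every $\tilde a_\ell>0$, every $\tilde b_\ell\ge0$, and $\sum_\ell\tilde b_\ell=h(1)^2$.

We have $\|Q\tilde G^{\odot\ell}Q\|\le n\min(1,s_{r+1}^2/\tilde a_\ell)$. So Lemma 5.2 applies with $\omega=\omega_\phi(s_{r+1})$, where
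$$\omega_\phi(s)^2=\sum_\ell\tilde b_\ell\min(1,s^2/\tilde a_\ell).$$
This tends to zero with $s$ by dominated convergence. Also $G\preceq H/(2\min(\tilde a_0,\tilde a_1))$. The proofs of parts 1–3 now apply with this constant in place of $4$. ∎

### 5.4 Proofs for an arbitrary gap (proof of Theorem 3.4)

A rank-$r$ orthogonal projection $P$ defines a random $r$-subset $S\subseteq[n]$, which takes the value $A$ with probability $\det P_{A,A}$. It satisfies $\mathbb P(j\in S)=P_{jj}$. We use the following theorem of Lyons [21]: if the range of a projection $P'$ is contained in that of $P$, then their random sets can be coupled so that $S'\subseteq S$.

For each $i$ with $P_{ii}>0$, apply this to
$$P'=P-\frac{(Pe_i)(Pe_i)^T}{P_{ii}},$$
which has rank $r-1$. Let $c(i)$ be the unique element of $S\setminus S'$. Then
$$\mathbb P(c(i)=j)=P_{jj}-P'_{jj}=P_{ij}^2/P_{ii}.$$
Realize all these couplings conditionally independently given one set $S$. If $P_{ii}=0$, choose any $c(i)\in S$. The map $c$ takes at most $r$ values. With $D=\operatorname{diag}(z)$,
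$$\mathbb E\sum_iP_{ii}(z_i-z_{c(i)})^2=\sum_{i,j}P_{ij}^2(z_i-z_j)^2=\|DP-PD\|_F^2=2\|QDP\|_F^2\le2r\|QDP\|^2.$$
Lemma 5.2 now gives (3.1).

For (3.2), write $g=s_{r+1}/s_r$. The diagonal of $H\odot H\preceq\beta^2H$ gives $H_{ii}\le\beta^2$. Hence $s_r\le\beta$ and $s_{r+1}\le\beta g$.

Let $\Pi$ project onto the top $\min(r,d)$ right singular vectors of $X$. Since $G\preceq4H$, we have $\|X-X\Pi\|\le2s_{r+1}\sqrt n$. Sum (3.1) over $z=Xu$, where $u$ runs through an orthonormal basis of the range of $\Pi$. Some realization of $c$ then satisfies
$$\sum_iP_{ii}\,|\Pi(x_i-x_{c(i)})|^2\le8\beta^2r^2g^2.$$
Let $M$ have rows $\Pi x_{c(i)}$.

If $(P\mathbf 1)_i\ge\frac12$, then $P_{ii}\ge1/(4n)$ by Cauchy–Schwarz. There are at most $4|Q\mathbf 1|^2\le32ns_{r+1}^2$ other indices, and each has $|x_i-x_{c(i)}|^2\le2$. Thus
$$\|X\Pi-M\|_F^2\le32n\beta^2r^2g^2+64ns_{r+1}^2\le96n\beta^2r^2g^2.$$
Since $\sqrt{96}+2\le12$, this proves (3.2). ∎

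### 5.5 Proofs for finite width (proof of Corollary 3.5)

Put $\hat\Sigma=\frac K{n\nu^2}\mathcal J(W_0)\mathcal J(W_0)^T$ and $\Sigma=I_K\otimes H/n$. The matrix $\hat\Sigma$ is the average of $k$ independent copies of
$$\tfrac1n\,vv^T\otimes\big(G\odot\phi'(Xw)\phi'(Xw)^T\big),$$
where $v$ is uniform on $\{\pm1\}^K$. Each copy has mean $\Sigma$ and norm at most $K$.

We use the matrix Chernoff inequality [24] in the following form. If independent positive semidefinite $N\times N$ matrices have norms at most $\rho$ and expectations summing to $I$, then their sum lies between $I/2$ and $2I$ with probability at least $1-2Ne^{-1/(8\rho)}$.

Add $a^2I$ to each copy, conjugate by $(\Sigma+a^2I)^{-1/2}$ and divide by $k$. Then $\rho=(1+K/a^2)/k$ is admissible. With probability at least $1-p$ we obtain
$$\tfrac12(\hat\Sigma-a^2I)\preceq\Sigma\preceq2\hat\Sigma+a^2I.$$

On this event $b^2\le\|\hat\Sigma\|\le2$, so the bound on $\hat\delta$ gives $a\le b/500$. The top $\hat r$ eigenvalues of $\Sigma$ are therefore at least $b^2/3$, and the rest are at most $3a^2<b^2/3$. Every eigenvalue of $\Sigma$ has multiplicity divisible by $K$. Hence $\hat r=Kr$, and $\delta\le3\sqrt3\,\beta a/b^2\le\hat\delta$.

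Finally,
$$I_K\otimes P\preceq\frac3{b^2}\big(2\hat\Sigma+a^2I\big).$$
Multiplying by $I-\hat P$ on both sides gives $\|\hat P-I_K\otimes P\|\le3a/b\le\hat\delta$. Combine this with part 1 of Theorem 3.1. ∎

## Appendix A. Mixtures and the hypercube (proofs for Section 3.4)

**Proof of Proposition 3.6.** The matrix $\Psi(M)$ has rank at most $r$, and its $r$th singular value is at least $\sqrt{nw\lambda_M}$. By Lemma 5.3, it is within $\Lambda\varsigma\sqrt n$ of $\Psi(X)$. Apply Weyl's inequality for singular values. ∎

**Proof of Theorem 3.7.** We diagonalize $H$ with a random walk, as in [5]. Here
$$G_{\epsilon\epsilon'}=\frac12+\frac1{2q}\sum_{j=1}^q\epsilon_j\epsilon'_j.$$
Consider the walk on subsets of $[q]$ that starts at $\emptyset$. At each step it stays put with probability $\frac12$, and otherwise toggles a uniformly random element. Let $p_\ell$ be its law after $\ell$ steps. Expanding $G^{\odot\ell}$ shows that the parity $\prod_{j\in S}\epsilon_j$ is an eigenvector of $H/n$ with eigenvalue $\sum_\ell a_\ell p_\ell(S)$.

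For $|S|\le1$, the term $\ell=1$ makes this eigenvalue at least $1/(8q)$.

For $2\le|S|\le q-2$, symmetry gives $p_\ell(S)\le1/\binom q2$. The same bound follows for $|S|\ge q-1$ by induction on $\ell$. Indeed, $p_0(S)=0$, and $p_\ell(S)$ is an average of values of $p_{\ell-1}$ at sets of size at least $q-2$. Since $h(1)\le\frac12$, every eigenvalue with $|S|\ge2$ is at most $1/(q(q-1))$.

For $q\ge10$, it follows that $\mathcal I$ is the space of affine functions of $\epsilon$, and
$$s_r^2\ge\frac1{8q},\qquad s_{r+1}^2\le\frac1{q(q-1)}.$$
These give both claimed spectral bounds.

Now let $C$ be a set of weight $w>0$, and let $v$ be the mean of $\epsilon$ on $C$. Jensen's inequality gives
$$we^{|v|^2}\le\mathbb Ee^{v^T\epsilon}\le e^{|v|^2/2}.$$
This is the standard level-one inequality $|v|^2\le2\log(1/w)$. For $N$ disjoint sets with weights $w_j$ and means $v_j$, it yields
$$\operatorname{tr}(PP_{\mathcal C})=\sum_jw_j(1+|v_j|^2)\le1+2\log(N+1).$$
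Therefore
$$r\|P-P_{\mathcal C}\|^2\ge\|(I-P_{\mathcal C})P\|_F^2\ge r-1-2\log(N+1).\qquad∎$$

**Tightness of (3.1).** In the same example $\pi$ is uniform, and each coordinate $z=\epsilon_j$ has $\|z\|_H^2\le8q$. The right side of (3.1) is thus at most $144\beta^2$. For any map $c$ with at most $r$ values, the level-one inequality shows that the left side, averaged over $j$, is at least $1-2\log(q+2)/q$. So the two sides agree up to a constant factor.
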